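\documentclass[aps,prr,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Nmax}{N_{\max}}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Unboundedly many bangs in the time-optimal synchronisation of Li\'enard oscillators with a saturating restoring force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fastest way to drive a Li\'enard oscillator onto its limit cycle with a force bounded by $K$ is bang-bang. Numerical work on the van der Pol oscillator suggests that at most $n+2$ bangs are used, where $n$ counts the axis crossings of a trajectory rewound from an extreme point of the cycle. We prove that no bound in terms of $n$ holds for Li\'enard systems in general. We take a restoring force whose magnitude tends to $1$ from below, $K\ge1$, and initial points outside the cycle. Then $n=0$, and two bangs always reach the cycle. Yet, if the integrated damping is $o(\sqrt x)$, the number of bangs in the fastest protocol is unbounded for $K<2$, while it is bounded for $K>2$. Below this threshold, release from rest at a large distance $X$ produces a cascade of overshoots with limiting amplitude ratio $[(2-K)/(2+K)]^2$. We also construct a real-analytic oscillator for which the number of bangs is unbounded for every $K>1$. For another explicit oscillator, with $1\le K\le2$ and $X$ large, we find the best time achievable with $m$ bangs up to a factor $O(m)$. At $K=1$, every fixed $m$ loses a power of $X$.
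\end{abstract}

\maketitle

\section{Introduction}

A self-sustained oscillator forgets its initial condition and settles into a rhythm of its own. The Li\'enard equation, with the van der Pol oscillator as its best-known member, is the standard model of this behaviour~\cite{strogatz}. Left alone, such an oscillator only approaches its limit cycle asymptotically. An external force can complete the approach in finite time~\cite{impens}, and the force can be chosen to minimise the work done~\cite{work}.

R\'ios-Monje, Plata, Gu\'ery-Odelin and Prados~\cite{source} asked for the fastest connection when the force is bounded. For every Li\'enard oscillator, they showed that the optimal force alternates between its two extreme values. They also singled out the \emph{critical trajectories}, which end at the extreme points of the cycle. Their numerical solution of the van der Pol case led to a simple rule: if a critical trajectory crosses the position axis $n$ times, the largest number of bangs is $n+2$. In particular, two bangs are enough once the force is so strong that $n=0$. A general rule of this kind would be valuable, since a single integration would bound the complexity of all optimal protocols.

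Switching counts have mostly been studied with a point as the target. There is a classical theory for planar oscillators~\cite{leemarkus}, including van der Pol and Li\'enard systems~\cite{james,conti,kuben}. For the pendulum, Ovseevich proved a bound that is uniform over phase space, and Reshmin showed that a strong enough torque switches at most once; see Ref.~\cite{ovseevich}. The harmonic oscillator has no uniform bound, but there a distant state cannot be brought to rest with few switches at all. Closest to our work, Ternovski, Kamzolkin and Ilyutko~\cite{ternovski} found transfers of a variable-length pendulum that are feasible with a fixed number of switches, while the optimal number grows logarithmically as the ratio of the two extreme lengths tends to zero.

Here we show that neither the $n+2$ rule nor any other bound in terms of $n$ extends to the Li\'enard class. Our examples have a restoring force that saturates at large displacement, and a control strong enough to overcome it everywhere. They have $n=0$, but the number of optimal bangs diverges with the initial distance. The oscillator and the control bound stay fixed in this limit, in contrast with Ref.~\cite{ternovski}. When the damping is light at large amplitude, we locate the threshold in the force bound at which the divergence stops. With a different damping law, no force is strong enough to stop it. For an explicit oscillator, we also prove a lower bound on the time taken by any protocol with few bangs, and construct protocols that match its order.

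We first define the model and state the results. We then explain the mechanism through explicit oscillators. The proofs are in the Appendix.

\section{Model}

The driven Li\'enard equation is
\begin{equation}\label{eq:model}
\ddot x+\mu h(x)\dot x+V'(x)=F(t),\qquad |F(t)|\le K,
\end{equation}
where $\mu>0$, the functions $h\in\mathcal C^1$ and $V\in\mathcal C^2$ are even, and $F$ is measurable. The integrated damping is
\begin{equation}
\Xi(x)=\mu\int_0^x h(x')\,dx'.
\end{equation}
We assume the same Li\'enard conditions as Ref.~\cite{source}. The potential is confining, with $V'>0$ for $x>0$. The function $\Xi$ is negative on an interval $(0,a_0)$, and beyond $a_0$ it is positive, non-decreasing and unbounded.

The free system then has a unique limit cycle~\cite{strogatz}. It is symmetric about the origin and meets the axis $\dot x=0$ only at $(\pm a,0)$, where $a\equiv x_{\ell c}^{\max}$. We have $a>a_0$, because $(\dot x+\Xi)^2/2+V$ has time derivative $-V'\Xi$ and must return to its initial value after a period. Hence $\Xi>0$ and $h\ge0$ on $[a,\infty)$.

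Except in result~\ref{r:vdp}, we take the restoring force to be \emph{saturating} and weaker than the control:
\begin{equation}\label{eq:sat}
0<V'(x)<1\quad(x>0),\qquad \lim_{x\to\infty}V'(x)=1,\qquad K\ge1 .
\end{equation}
The saturation value is set to $1$ by the choice of the unit of length.

We start outside the cycle and minimise the time $t_f$ needed to reach it. Pontryagin's Maximum Principle (PMP) gives the following necessary conditions~\cite{source,liberzon}. There are a nowhere vanishing costate $(p_1,p_2)$ and a constant $p_0\in\{-1,0\}$ such that
\begin{equation}\label{eq:pmp}
\dot p_1=(\mu h'\dot x+V'')p_2,\qquad \dot p_2=-p_1+\mu hp_2,\qquad F=K\sgn p_2,\qquad p_1\dot x+p_2\ddot x+p_0=0 .
\end{equation}
The case $p_0=0$ occurs only if the trajectory ends at $(\pm a,0)$.

A \emph{bang} is a maximal time interval on which $F=+K$ or on which $F=-K$. The critical trajectory BL$+$ is rewound from $(-a,0)$ with $F=+K$, the force being reversed at each crossing of the axis $\dot x=0$. Its mirror image is BR$-$, and $n$ is the number of these crossings.

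For the initial point $(X,0)$ with $X\ge a$, let $T(X)$ be the minimum time and $N(X)$ the number of bangs in an optimal protocol. If there are several optimal protocols, our statements hold for each of them. Let $T_m(X)$ be the infimum of $t_f$ over bang-bang protocols with at most $m$ bangs. Finally, $\Nmax$ is the supremum of the number of bangs over all optimal protocols from all exterior points.

\section{Main results}

Results~\ref{r:two}--\ref{r:price} assume Eq.~\eqref{eq:sat}. The behaviour depends on how $\Xi(x)$ compares with $\sqrt x$, the order of the speed gained over a distance $x$ without damping.

\begin{enumerate}
\item\label{r:two} \emph{Two bangs reach the cycle.} We have $n=0$, and every exterior point can be driven to the cycle with at most two bangs.

\item\label{r:light} \emph{Light damping gives a threshold at $K=2$.} Suppose that $\Xi(x)/\sqrt x\to0$. Then, as $X\to\infty$,
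\begin{equation}\label{eq:T}
T(X)\sim
\begin{cases}
\dfrac{K+2}{K}\sqrt{\dfrac{2X}{K+1}}, & 1\le K\le2,\\[3mm]
2\sqrt{\dfrac{KX}{K^2-1}}, & K\ge2 .
\end{cases}
\end{equation}
For $1\le K<2$, an optimal trajectory from $(X,0)$ next comes to rest at $-[r^2+o(1)]X$, and
\begin{equation}\label{eq:N}
N(X)\sim\frac{\ln X}{2\ln(1/r)},\qquad r=\frac{2-K}{2+K}.
\end{equation}
Thus $\Nmax=\infty$ for $1\le K<2$. For $K>2$, we have $\Nmax<\infty$.

\item\label{r:heavy} \emph{Heavy damping gives a bounded count.} If $\Xi(x)/\sqrt x\to\infty$, then $\Nmax<\infty$ for every $K\ge1$.

\item\label{r:alt} \emph{With alternating damping, no force is strong enough.} Suppose that
\begin{equation}\label{eq:alt}
\liminf_{x\to\infty}\frac{\Xi(x)}{\sqrt x}=0,\qquad
\limsup_{x\to\infty}\frac{\Xi(x)}{\sqrt x}=\infty .
\end{equation}
Then $N(X)\to\infty$ as $X\to\infty$, for every $K>1$.

\item\label{r:price} \emph{A speed limit for protocols with $m$ bangs.} Consider the oscillator
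\begin{equation}\label{eq:ex}
V(x)=\sqrt{1+x^2}-1,\qquad h(x)=\frac{x^2-1}{(1+x^2)^{3/2}} .
\end{equation}
There are constants $c,C,\bar X>0$, depending only on $\mu$, such that for all $1\le K\le2$, $m\ge2$ and $X\ge\bar X$,
\begin{equation}\label{eq:price}
c\,\Lambda\sqrt X\le T_m(X)\le C\,m\,\Lambda\sqrt X,\qquad
\Lambda=\min\left\{(K-1)^{-1/k},\ \Big(\frac{\sqrt X}{\ln X}\Big)^{1/(k-1)}\right\},\qquad k=2^{m-1}.
\end{equation}
At $K=1$, the first entry of the minimum is infinite.

\item\label{r:vdp} \emph{A compactly supported change of the van der Pol oscillator suffices.} Fix $\mu>0$, and let $a$ be the amplitude of the van der Pol cycle. Let $a<R_0<K$, and let $m$ be any integer. There is a smooth Li\'enard oscillator with $n=0$ and $\Nmax\ge m$ for which $h=x^2-1$ and $V'=x$, both for $|x|\le R_0$ and for all large $|x|$. Its limit cycle is the van der Pol cycle.
\end{enumerate}

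\section{Explicit oscillators}

This section gives real-analytic examples of each regime, all with the convex potential of Eq.~\eqref{eq:ex}. The time balances below are informal explanations, and the proofs do not rely on them.

\subsection{Light damping: a cascade of overshoots}

For the oscillator~\eqref{eq:ex},
\begin{equation}
\Xi(x)=\mu\left[\operatorname{arsinh}x-\frac{2x}{\sqrt{1+x^2}}\right].
\end{equation}
This function decreases on $(0,1)$ and then increases, with $\Xi\sim\mu\ln x$. The Li\'enard conditions and result~\ref{r:light} therefore apply for every $\mu>0$.

Seen from far away, the cycle is a point and the dynamics is $\ddot x=F-\sgn x$. A particle approaching the origin can brake only at rate $K-1$, but after passing the origin it brakes at rate $K+1$. Crossing with a small speed $w$, instead of stopping, saves a time $w/(K-1)$. Stopping on the far side and returning to rest at the origin costs
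\[
\frac{w}{K+1}\left(1+\sqrt{\frac{2K}{K-1}}\right).
\]
The saving exceeds the cost exactly when $K<2$. The same choice then arises at the next turning point, and so on down to the scale of the cycle.

The resulting geometric sequence recalls Fuller's chattering~\cite{fuller} and the accumulating impacts of a controlled bouncing ball~\cite{clark}. Here, however, each optimal protocol has finitely many bangs. At $K=1$, the limiting amplitude ratio is $1/9$, with $N\sim\ln X/\ln9$ and $T\sim3\sqrt X$.

\subsection{Heavy and alternating damping}

The van der Pol damping $h=x^2-1$ falls under result~\ref{r:heavy}. An example for result~\ref{r:alt} is
\begin{equation}\label{eq:exalt}
\Xi(x)=\mu\,\frac{x}{\sqrt{1+x^2}}\;\frac{x^2-3}{x^2+1}\;
\exp\!\left[\frac{\ell\,(2+\sin\ln\ell)}{8}\right],\qquad \ell=\ln(e+x^2).
\end{equation}
This function is odd and real-analytic, and its only positive zero is $\sqrt3$. Beyond this zero all three factors are positive and increasing, the last because $2+\sin+\cos>0$. It grows like $x^{1/4}$ along one sequence and like $x^{3/4}$ along another, so Eq.~\eqref{eq:alt} holds.

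For $K>2$, light damping and heavy damping each give a bounded count, yet alternating between them does not. A lightly damped outer region lets the particle build up speed, so that an overshoot still saves about $w/(K-1)$. A heavily damped inner region then stops the particle and lets it return in a total time of at most about $w/K$. The balance favours overshooting however large $K$ is.

\subsection{Synchronisation time with few bangs}

For the oscillator~\eqref{eq:ex} at $K=1$, result~\ref{r:price} gives
\begin{equation}
T_2\asymp\frac{X}{\ln X},\qquad
T_3\asymp\frac{X^{2/3}}{(\ln X)^{1/3}},\qquad
T_4\asymp\frac{X^{4/7}}{(\ln X)^{1/7}},\qquad\dots,\qquad T\sim3X^{1/2}.
\end{equation}
Here $\asymp$ means equality up to constant factors. Apart from a logarithm, two bangs take the square of the optimal time. Each further bang improves the exponent, and no fixed number attains $1/2$. Staying within a constant factor of the optimum requires $m\ge\log_2\ln X-O(1)$. The same sequence of exponents is known from batched bandit problems~\cite{perchet}, where it comes from the same square-root recursion.

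\section{Conclusions}

The analytical results of Ref.~\cite{source} hold for every Li\'enard oscillator, but a bound on the number of bangs in terms of $n$ cannot be added to them. Such a bound fails already at $n=0$, for real-analytic oscillators with a convex potential, and at arbitrarily large $K$. In these examples a critical trajectory provides a way to stop without overshooting, but overshooting is faster.

We have not decided whether $\Nmax$ is finite at $K=2$ under light damping. Our results also make no claim about the unmodified van der Pol oscillator. It would be interesting to know whether $\Nmax$ can be bounded in terms of $n$ when the potential is exactly harmonic.

\appendix

\section{Derivation of results \ref{r:two}--\ref{r:vdp}}

We write $A=K+1$, $B=K-1$ and $E(R)=\max_{|x|\le R}|\Xi(x)|$. The symmetry $(x,F)\to(-x,-F)$ is used freely, and $C$ denotes constants that may change from line to line.

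\subsection{Speed profiles}

In the Li\'enard variable $z=-\dot x-\Xi(x)$, Eq.~\eqref{eq:model} reads $\dot z=V'-F$. This gives the a priori bounds
\begin{equation}\label{eq:apriori}
|z(t)|\le|z(0)|+At,\qquad \frac{d|x|}{dt}\le|z|+E(a).
\end{equation}

A \emph{rest point} is a point with $\dot x=0$. At a rest point during a bang, $\ddot x=F-V'$ has the sign of $F$, by Eq.~\eqref{eq:sat}. Consequently,
\begin{equation}\label{eq:onerest}
\text{each bang, endpoints included, contains at most one rest point.}
\end{equation}

A \emph{swing} is the motion from a rest point to the next rest point, or to the cycle if that comes first. During leftward motion we regard the speed $s=-\dot x=z+\Xi$ as a function of $x$. It obeys
\begin{equation}\label{eq:profile}
s\,\frac{dz}{dx}=F-V'.
\end{equation}

For $X,Y\ge a$ we define two profiles. The \emph{accelerating profile} $\sigma_X(x)$, for $x\le X$, is the speed of the motion that leaves $(X,0)$ with $F=-K$. The \emph{braking profile} $\beta_Y(x)$, for $x\ge-Y$, is the speed of the motion that arrives at $(-Y,0)$ with $F=+K$. By Eq.~\eqref{eq:onerest}, neither speed vanishes a second time. Both are defined on the whole half-line: if $x$ stayed bounded, $z$ would grow linearly in $|t|$ and the speed would diverge, which is absurd.

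Orbits of one vector field do not cross, so $\sigma_X$ increases with $X$ and $\beta_Y$ increases with $Y$. Bounding a motion by such profiles is a standard device in minimum-time problems~\cite{bobrow,ternovski}. We need six properties.

\medskip\noindent(a) \emph{Comparison.} A leftward swing from $(X,0)$ has $s\le\sigma_X$. If it ends on the cycle, or at rest at a position $\ge-Y$, then $s\le\beta_Y$.

To see the second claim, prolong a swing that ends on the cycle with nonzero speed along the cycle to $(-a,0)$. At the left end, $s-\beta_Y\le0$. Wherever $s>\beta_Y$, Eq.~\eqref{eq:profile} gives $(s-\beta_Y)'\le(K-V')(1/s-1/\beta_Y)<0$. So $s-\beta_Y$ never becomes positive. The first claim follows in the same way, starting from the right end.

\medskip\noindent(b) \emph{The fastest swing.} By Eq.~\eqref{eq:profile}, $\sigma_X-\beta_Y$ is strictly decreasing, so it has exactly one zero in $(-Y,X)$. Accelerating up to that point and then braking leads from $(X,0)$ to $(-Y,0)$ in time
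\begin{equation}\label{eq:theta}
\theta(X,Y)=\int_{-Y}^X\frac{dx}{\min(\sigma_X,\beta_Y)},
\qquad\text{whence}\qquad T(X)\le\theta(X,Y)+T(Y).
\end{equation}
By (a), no swing between these points is faster. Note that $T(a)=0$.

\medskip\noindent(c) \emph{The effect of damping.} If $|x|,X,Y\le R$, then
\begin{equation}\label{eq:approx}
\left|\sigma_X(x)-\Big[2\int_x^X(K+V')\Big]^{1/2}\right|\le2E(R),\qquad
\left|\beta_Y(x)-\Big[2\int_{-Y}^x(K-V')\Big]^{1/2}\right|\le2E(R).
\end{equation}
Indeed, along $\beta_Y$ we have $z'>0$ and $|s-z|\le E$, so $(z-E)_+z'\le K-V'\le(z+E)z'$. Integrating from the rest point, where $|z|\le E$, gives $(z-E)_+^2\le2\int_{-Y}^x(K-V')\le(z+E)^2$. This proves the second estimate, and the first is analogous.

\medskip\noindent(d) \emph{Time near a rest point.} For $0\le x\le X$ and for $-Y\le x\le0$, respectively, we have $|\dot z|\ge K$. Therefore
\begin{equation}\label{eq:ends}
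\int_x^X\frac{dx'}{\sigma_X}\le\frac{\sigma_X(x)-\Xi(x)+\Xi(X)}{K},\qquad
\int_{-Y}^x\frac{dx'}{\beta_Y}\le\frac{\beta_Y(x)-\Xi(x)-\Xi(Y)}{K}.
\end{equation}

\medskip\noindent(e) \emph{Time saved by braking later.} For $a\le M<Y$, the difference $D=\beta_Y-\beta_M>0$ satisfies
\begin{equation}\label{eq:D}
D'=-(K-V')\left(\frac1{\beta_M}-\frac1{\beta_Y}\right).
\end{equation}

\medskip\noindent(f) \emph{Time along $\beta_a$.} If $P$ is the period of the cycle, then
\begin{equation}\label{eq:BL}
\int_{-a}^Y\frac{dx}{\beta_a}\le\frac P2+\min\left\{\int_a^Y\frac{dx}{\Xi},\ \sqrt{\frac{2Y}{B}}\right\}.
\end{equation}
On $[-a,a]$ this holds because $\beta_a$ dominates the speed on the cycle, by (a). Along $\beta_a$ we have $z\ge\Xi(a)>0$, and $z$ grows at rate at least $B$ in reversed time. On $[a,Y]$, the two bounds then follow from $s\ge\Xi$ and from $s\ge z$.

\subsection{Result \ref{r:two}: two bangs reach the cycle}

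The trajectory BL$+$ is the graph $\dot x=-\beta_a(x)$, so $n=0$.

Let $\Omega=\{x>-a,\ \dot x>-\beta_a(x)\}$, and apply $F=-K$ from a point of $\Omega$. While $x\ge-a$, the rate $\dot z$ is bounded below by a positive constant, and $-\dot x\ge z-E(a)$. The trajectory must therefore leave $\Omega$. It cannot leave through $x=-a$ with $\dot x>0$, so it meets BL$+$. The force $F=+K$ then takes it to the cycle. The set $-\Omega$ is treated by symmetry.

Up to symmetry, the remaining points have $x\le-a$ and $\dot x\ge\beta_a(-x)$. Under $F=-K$ they stay on or above BR$-$, which is an orbit of that force. Hence they enter $\Omega$ during the first bang. This proves result~\ref{r:two}. All the durations in this construction are bounded on bounded sets of initial points.

\subsection{Two lemmas on optimal trajectories}

The first lemma reduces counting bangs to counting rest points. Its interlacing argument is classical~\cite{leemarkus,ovseevich}.

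\begin{lemma}\label{l:count}
Optimal protocols exist from every exterior point. On a bounded set of exterior points, their durations, trajectories and numbers of bangs are bounded. An optimal trajectory with $\nu$ rest points before $t_f$ has between $\nu$ and $\nu+2$ bangs, and its successive swings have opposite directions.
\end{lemma}

\begin{proof}
The preceding construction and Eq.~\eqref{eq:apriori} bound the durations and the trajectories. Existence follows from Filippov's theorem, by which reachable sets are compact when the velocity sets are compact and convex and the trajectories are uniformly bounded~\cite{liberzon}.

On bounded trajectories, the costate equations~\eqref{eq:pmp} have bounded coefficients, so the costate rotates at a bounded rate. The zeros of $p_2$ are simple, and the costate turns by $\pi$ between consecutive zeros. This bounds the number of bangs.

If $p_0=0$, every switch is a rest point by Eq.~\eqref{eq:pmp}, and so is the final point. Equation~\eqref{eq:onerest} then leaves a single bang and $\nu=0$.

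If $p_0=-1$, then $p_2\ddot x=1$ at a rest point. Such a point is therefore not a switch, and the velocity reverses there. At a switch, $\dot p_2=-p_1=-1/\dot x$, so $\dot x$ has opposite signs at consecutive switches. Thus each bang other than the first and the last contains a rest point. No bang contains two, and the count follows.
\end{proof}

Call a swing \emph{direct} if it starts at $x>a$, moves left and reaches $x=a$. The second lemma restricts the trajectories that take a run-up before their first direct swing.

\begin{lemma}\label{l:runup}
Suppose that the first swing of an optimal trajectory from $(X,0)$, $X>a$, is not direct. Then its first direct swing starts at some $X_+\ge X$, and is preceded by a rightward swing from some $X_-\in(a,X]$.

Let $s$ be the speed of this direct swing, and set $\sigma=\sigma_{X_-}$, $d=s-\sigma$ and $d_0=d(X_-)>0$. Let $x_*$ be the largest $x<X_-$ at which $d$ vanishes or the swing ends. Then
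\begin{equation}\label{eq:runup}
d'\ge(K+V')\left(\frac1\sigma-\frac1s\right)>0\ \text{ on }(x_*,X_-),\qquad
\int_{x_*}^{X_-}\left(\frac1\sigma-\frac1s\right)dx\ge\kappa d_0,
\end{equation}
where $\kappa=1/A+1/\sqrt{KA}>1/K$. Moreover, $x_*<0$.
\end{lemma}

\begin{proof}
An optimal trajectory never visits a state twice. Let $x_0=X,x_1,\dots$ be its rest positions, and suppose that $x_{i+1}$ lies between $x_{i-1}$ and $x_i$. The swing leaving $x_{i+1}$ starts with zero speed at a position where the swing from $x_{i-1}$ to $x_i$ had positive speed in the same direction. It cannot reach $x_i$, since the two speed profiles would then meet. By induction, all later motion stays between $x_i$ and $x_{i+1}$.

This cannot happen before the first direct swing, because the cycle lies in $x\le a$. Until then, each swing therefore covers the span of the previous one. The last such span, $[X_-,X_+]$, contains $X$.

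The inequality for $d'$ follows from Eq.~\eqref{eq:profile}. Next we bound the duration of the run-up, using $h\ge0$ on $x>a$. On the way back from $X_+$ to $X_-$ we have $\dot s\le A$. This leg thus lasts at least $d_0/A$, and $X_+-X_-\ge d_0^2/(2A)$. On the way out we have $\ddot x\le K$, so that leg lasts at least $d_0/\sqrt{KA}$. The run-up costs at least $\kappa d_0$, and $\kappa>2/A\ge1/K$.

Now omit the run-up, and follow $\sigma$ from $(X_-,0)$ to $x_*$. If $d(x_*)=0$, we rejoin the original trajectory there. Otherwise the original swing ends on the cycle at $x_*$, and the new trajectory, being slower at that position, is already inside the cycle. In both cases the time lost after $X_-$ is at most the integral in Eq.~\eqref{eq:runup}. By optimality, this integral is at least $\kappa d_0$.

If $x_*\ge0$, the inequality for $d'$ would bound the same integral by $d_0/K$. Hence $x_*<0$.
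\end{proof}

\subsection{Result \ref{r:light}: light damping}

\emph{Duration of one swing.} Here $E(R)=o(\sqrt R)$. Let $X\to\infty$ with $Y/X\to\rho^2$, where $0\le\rho<1$. Put $x=\lambda X$, and measure speeds and times in units of $\sqrt{2AX}$. By Eq.~\eqref{eq:approx}, the profiles converge uniformly:
\[
\sigma_X\to\begin{cases}\sqrt{1-\lambda},&\lambda\ge0,\\ \sqrt{1-B\lambda/A},&\lambda\le0,\end{cases}
\qquad
\beta_Y\to\begin{cases}\sqrt{\rho^2+B\lambda/A},&\lambda\ge0,\\ \sqrt{\rho^2+\lambda},&\lambda\le0.\end{cases}
\]
The limits cross at the speed $u=[(B+A\rho^2)/(2K)]^{1/2}$. The travel time along their minimum is
\begin{equation}
\varphi(\rho)=\frac{u+\rho}{A}+\frac{1-\rho^2}{2K(u+\rho)},
\end{equation}
with $\varphi(0)=\infty$ when $K=1$.

For $\rho>0$ we have $\theta(X,Y)/\sqrt{2AX}\to\varphi(\rho)$. Indeed, the limiting speed vanishes only at the two ends. By Eq.~\eqref{eq:ends}, the scaled time spent within $\varepsilon X$ of them is $O(\sqrt\varepsilon)+o(1)$.

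For a direct swing from $X$, let $-Y$ be its final rest position, and put $Y=a$ if it ends on the cycle. If $Y/X\to\rho^2<1$, property (a) and Fatou's lemma show that its scaled duration has lower limit at least $\varphi(\rho)$. Whatever the value of $Y$, the bound $s\le\sigma_X$ gives a lower limit of at least $1/A$.

\emph{The best ratio.} The function $\varphi$ is strictly convex. For $K>1$ it equals $(1/A+1/B)u+(1/A-1/B)\rho$, and for $K=1$ it equals $3\rho/4+1/(4\rho)$. Define
\[
(r,\tau)=\left(\frac{2-K}{2+K},\ \frac{K+2}{KA}\right)\quad(K<2),\qquad
(r,\tau)=\left(0,\ \frac1A\sqrt{\frac{2K}{B}}\right)\quad(K\ge2).
\]
For $K<2$, substituting $\rho=r$ gives $u=K/(K+2)$, $\varphi(r)=2/A=\tau(1-r)$ and $\varphi'(r)=-\tau$. For $K\ge2$, we have $\varphi(0)=\tau$ and $\varphi'(0)=-2/(AB)\ge-\tau$, because $KB\ge2$. In both cases, convexity gives
\begin{equation}\label{eq:tangent}
\varphi(\rho)\ge\tau(1-\rho),\qquad\text{with equality only at }\rho=r.
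\end{equation}

\emph{The minimum time.} Let $f(X)=T(X)/\sqrt{2AX}$. For fixed $0<\rho<1$, Eq.~\eqref{eq:theta} gives
\[
f(X)\le\varphi(\rho)+\rho f(\rho^2X)+o(1).
\]
Since $f$ is locally bounded, iteration yields $\limsup f\le\varphi(\rho)/(1-\rho)$. Letting $\rho\to r$, we get $\limsup f\le\tau$.

Let $\tau_-=\liminf f$. In Lemma~\ref{l:runup} we have $f(X_+)\le f(X)$. Hence $\tau_-$ is approached along a sequence of optimal trajectories that begin with a direct swing. Pass to a subsequence with $Y/X\to\rho^2\in[0,\infty]$. The time $T(X)$ is the duration of this swing plus $T(Y)$. If $\rho\ge1$, this gives $\tau_-\ge1/A+\tau_-$, which is impossible. So $\rho<1$, and
\begin{equation}\label{eq:bellman}
\tau_-\ge\varphi(\rho)+\rho\,\tau_-.
\end{equation}
By Eq.~\eqref{eq:tangent}, $\tau_-\ge\tau$. Thus $f\to\tau$, which is Eq.~\eqref{eq:T}.

Since $f$ converges, Eq.~\eqref{eq:bellman} now applies to every sequence of direct optimal swings with $X\to\infty$. The equality case of Eq.~\eqref{eq:tangent} forces $Y/X\to r^2$.

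\emph{There is no run-up from large $X$.} Suppose that Lemma~\ref{l:runup} applies along a sequence $X\to\infty$. The outward swing lasts at most $T(X)-T(X_+)$, which is $o(\sqrt{X_+})$ because $X\le X_+$. Since $\ddot x\le K$ on that swing, $X_-/X_+\to1$. Equation~\eqref{eq:approx} then gives
\[
\sigma_{X_-}(0)=[1+o(1)]\sqrt{2AX_+},\qquad \beta_Y(0)=[r+o(1)]\sqrt{2AX_+}.
\]
As $s\le\beta_Y$ and $r<1$, either $d(0)<0$ or the swing ends before $x=0$. Both contradict $x_*<0$.

\emph{The case $K<2$.} Given $\varepsilon>0$, every optimal swing from a large enough amplitude is direct, and multiplies the amplitude by a factor within $\varepsilon$ of $r^2$. Once the amplitude has fallen below that level, only a bounded number of bangs remain. Lemma~\ref{l:count} now gives Eq.~\eqref{eq:N}.

\emph{The case $K>2$.} Let a direct optimal swing from $X$ come to rest at $-Y<-a$. By (b), $\theta(X,Y)+T(Y)\le T(X)\le\theta(X,a)$. Using Eq.~\eqref{eq:D} and $|\dot z|\le A$, we obtain
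\[
T(Y)\le\int_{-a}^X\left(\frac1{\beta_a}-\frac1{\beta_Y}\right)dx-\int_{-Y}^{-a}\frac{dx}{\beta_Y}
\le\frac{\beta_Y(-a)}{B}-\frac{\beta_Y(-a)+\Xi(a)-\Xi(Y)}{A}.
\]
The right-hand side does not depend on $X$. If $Y$ could be arbitrarily large, division by $\sqrt{2AY}$ would give $\tau\le2/(AB)$, that is, $K\le2$. So $Y$ is bounded.

Now take an optimal trajectory from any exterior point. Its first rest point, if it has one, either lies in a fixed bounded set or begins a direct swing. That swing ends on the cycle or in a fixed bounded set. By Lemma~\ref{l:count}, $\Nmax<\infty$.

\subsection{Result \ref{r:heavy}: heavy damping}

We use a square-root barrier of the kind introduced by Filippov for the free Li\'enard equation~\cite{filippov}. Choose $\gamma>\sqrt{8A}$, and $R>a$ such that $\Xi(x)\ge\gamma\sqrt x$ for $x\ge R$. On a leftward swing from $X\ge R$, the quantity $g=z+\gamma\sqrt x/2$ is initially negative. Wherever $g\ge0$ and $x\ge R$, we have $s\ge\gamma\sqrt x/2$, and hence
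\[
\dot g\le A-\frac{\gamma s}{4\sqrt x}\le A-\frac{\gamma^2}{8}<0 .
\]
So $g$ never becomes positive in $x\ge R$, and every direct swing from $X\ge R$ has $s(R)\le\Xi(R)$. By Lemma~\ref{l:count}, an optimal trajectory has a bounded number of bangs after this crossing, and stays in a fixed strip $|x|\le R'$.

It remains to show that the first swing from $(X,0)$ is direct when $X$ is large. Suppose that Lemma~\ref{l:runup} applies. It suffices to bound $X_-$, since Lemma~\ref{l:count} then bounds $X_+\ge X$. We may therefore assume $X_->R$.

Let $c_0=\min_{|x|\le R'}(K+V')>0$. Splitting the integral in Eq.~\eqref{eq:runup} at $R$ gives $\kappa d_0\le d_0/K+d(R)/c_0$. With $\varepsilon=c_0(\kappa-1/K)>0$, this yields
\[
\varepsilon d_0\le d(R)\le\Xi(R).
\]
Equation~\eqref{eq:runup} also gives $d'/d\ge K/s^2$ on $(R,X_-)$, so $\int_R^{X_-}dx/s^2\le K^{-1}\ln(1/\varepsilon)$. By the Cauchy--Schwarz inequality, the swing goes from $X_-$ to $R$ in time at most $C\sqrt{X_-}$.

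During this time, $z$ goes from $d_0-\Xi(X_-)$ to at least $-\Xi(R)$, with $\dot z\le A$. Hence $\Xi(X_-)\le C+C\sqrt{X_-}$, which bounds $X_-$. As in the previous subsection, $\Nmax<\infty$ follows.

\subsection{Result \ref{r:alt}: alternating damping}

Fix $K>1$, and take any $M>a$ such that $V'\ge1/2$ on $[M,\infty)$. We claim that, for all large $X$, the first swing of every optimal trajectory from $(X,0)$ ends at rest with $|x|>M$. Since $M$ can be arbitrarily large, iterating the claim shows that the number of rest points diverges with $X$. Result~\ref{r:alt} then follows from Lemma~\ref{l:count}.

\emph{The lightly damped scales.} Choose $R_j\to\infty$ with $E(R_j)=o(\sqrt{R_j})$. Equation~\eqref{eq:approx} and monotonicity in $X$ show that $\sigma_X(x)\to\infty$ as $X\to\infty$, for each fixed $x$.

For fixed $b>M$, Eq.~\eqref{eq:approx} also gives $\beta_b^2\le C[x+b+E(R_j)^2]$ on $[M,R_j]$. Hence $\int_M^\infty dx/\beta_b^2=\infty$. By Eq.~\eqref{eq:D}, the difference $D=\beta_b-\beta_M$ obeys $D'/D\le-B/\beta_b^2$, so $D\to0$ at infinity. Writing $w=\beta_b(M)$ and integrating Eq.~\eqref{eq:D}, we find
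\begin{equation}\label{eq:gain}
\int_M^\infty\left(\frac1{\beta_M}-\frac1{\beta_b}\right)dx\ge\frac{w-\beta_M(M)}{K-1/2}.
\end{equation}

Suppose that the claim fails along a sequence $X\to\infty$. The first swing then moves left and ends on the cycle or at rest in $[-M,M]$. By (a) and (b),
\[
\int_M^X\frac{dx}{\min(\sigma_X,\beta_M)}\le T(X)\le
\int_M^X\frac{dx}{\min(\sigma_X,\beta_b)}+\int_{-b}^M\frac{dx}{\beta_b}+T(b)
\]
as soon as $\sigma_X(M)\ge w$. Subtract the integrals over $[M,X]$. The resulting integrand is non-negative and converges pointwise to that of Eq.~\eqref{eq:gain}. Fatou's lemma gives, for every $b>M$,
\begin{equation}\label{eq:balance}
\frac{w-\beta_M(M)}{K-1/2}\le\int_{-b}^M\frac{dx}{\beta_b}+T(b).
\end{equation}

\emph{The heavily damped scales.} Now let $b\to\infty$ with $\Xi(b)/\sqrt b\to\infty$. Along $\beta_b$, the variable $z$ increases with $x$, from $\Xi(b)$ at $-b$ to $w-\Xi(M)$ at $M$. Thus $w\ge\Xi(b)$, and $\beta_b\to\infty$ uniformly on $[0,M]$. Also $z\le w$ at $x=0$, so Eq.~\eqref{eq:ends} gives
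\[
\int_{-b}^M\frac{dx}{\beta_b}\le\frac{w-\Xi(b)}{K}+o(1).
\]

Along $\sigma_b$, the variable $z$ starts at $-\Xi(b)$. While $x\ge a$, we have $\dot z\ge K$ and $s\ge z$. The position $a$ is therefore reached within a time $\Xi(b)/K+\sqrt{2b/K}$. For large $b$ we have $\sigma_b\ge\beta_a$ on $[-a,a]$, so Eq.~\eqref{eq:BL} yields
\[
T(b)\le\theta(b,a)\le\int_a^b\frac{dx}{\sigma_b}+\int_{-a}^b\frac{dx}{\beta_a}\le\frac{\Xi(b)}K+C\sqrt b .
\]

The right-hand side of Eq.~\eqref{eq:balance} is thus at most $w/K+C\sqrt b$, and $\sqrt b=o(w)$. Dividing by $w$ gives $1/(K-1/2)\le1/K$. This contradiction proves the claim.

\subsection{Result \ref{r:price}: protocols with $m$ bangs}

In this subsection all constants depend only on $\mu$, the distance $X$ is large, and $L=\ln X$. We use $0\le B\le1$, $\Xi\sim\mu\ln x$ and $\int_0^\infty(1-V')\,dx=1$. Note that $1\le\Lambda\le\sqrt X/L$.

\emph{Lower bound.} Let a protocol with at most $m$ bangs first reach the cycle at time $t$. We may assume $t\le X$, since otherwise the bound is immediate. Leftward motion in $x\ge a$ has $\dot s\le3$, so $t\ge\sqrt X/2$. By Eq.~\eqref{eq:apriori}, the trajectory stays in $|x|\le Ct^2$, and there $|\Xi|\le CL$.

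By Eq.~\eqref{eq:onerest}, there are at most $m$ rest points before time $t$, counting the initial one. Let $X_0=X,X_1,\dots$ be their distances from the origin. We first find an index $1\le i\le m-1$ with $X_i\le C$.

If there are only $i\le m-1$ rest points, the $i$th swing ends on the cycle, and we set $X_i=a$. If there are $m$, the last one lies in the last bang. The final swing then follows $\sigma_{X_{m-1}}$, up to symmetry. Speeds on the cycle are bounded, so Eq.~\eqref{eq:approx} gives $X_{m-1}\le C$, and we take $i=m-1$.

Let $l<i$. If $X_l>2X_{l+1}$, the swing from $X_l$ crosses $[X_l/2,X_l]$, up to symmetry. By (a) and (c), its speed there is at most $C(L+\sqrt{X_{l+1}}+\sqrt{BX_l})$. The crossing takes less than $t$, so
\begin{equation}\label{eq:rec}
X_l\le C\big(tL+Bt^2+t\sqrt{X_{l+1}}\big).
\end{equation}
If $X_l\le2X_{l+1}$, Eq.~\eqref{eq:rec} holds as well, because $X_{l+1}\le Ct^2$.

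Put $q_l=X_l/t^2$ and $\delta=\max\{B,L/t\}\le1$. For some constant $C_1$,
\[
q_l\le C_1\big(\delta+\sqrt{q_{l+1}}\big),\qquad q_i\le C_1\delta^2 .
\]
Choose $C_2$ with $C_1(1+\sqrt{C_2})\le C_2$. Induction on $j$ gives $q_{i-j}\le C_2\,\delta^{2^{1-j}}$. Since $i\le m-1$ and $k=2^{m-1}$, we conclude that
\[
\frac{X}{t^2}\le C_2\,\delta^{2/k}.
\]
If $\delta=B$, this says that $t/\sqrt X\ge cB^{-1/k}$. If $\delta=L/t$, solving for $t$ gives $t/\sqrt X\ge c(\sqrt X/L)^{1/(k-1)}$. The constant is uniform in $k$ because $k/(k-1)\le2$. In both cases $t\ge c\Lambda\sqrt X$.

\emph{Upper bound.} Let $\sqrt X\le Y\le Z\le X$. By Eq.~\eqref{eq:approx}, $\beta_Y\ge\sqrt Y$ on $[0,Z]$ and $\sigma_Z\ge\sqrt Z$ on $[-Y,0]$. By Eq.~\eqref{eq:ends}, the integrals of $1/\sigma_Z$ over $[0,Z]$ and of $1/\beta_Y$ over $[-Y,0]$ are at most $C\sqrt Z$. Since $1/\min(\sigma,\beta)\le1/\sigma+1/\beta$, we obtain the first of the bounds
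\begin{equation}\label{eq:upper}
\theta(Z,Y)\le\frac{CZ}{\sqrt Y},\qquad
\theta(Y,a)\le C\sqrt Y+C\min\left\{\frac{Y}{\ln Y},\sqrt{\frac YB}\right\}.
\end{equation}
The second follows in the same way, using Eq.~\eqref{eq:BL}.

Set $t=\Lambda\sqrt X$ and $X_l=t^2\Lambda^{-2^{l+1}}$ for $0\le l\le m-2$. This sequence is non-increasing, with $X_0=X$ and $X_l/\sqrt{X_{l+1}}=t$. Its last term $X_{m-2}=t^2\Lambda^{-k}$ equals $Bt^2$ or $tL$, according to which entry defines $\Lambda$. In both cases it is at least $tL\ge\sqrt X$.

Perform the fastest swings through these amplitudes, on alternate sides, and finish along a critical trajectory. By Eq.~\eqref{eq:upper}, each of the $m-1$ swings lasts at most $Ct$. The braking force of each swing is the accelerating force of the next, so there are $m$ bangs in all. This completes the proof of Eq.~\eqref{eq:price}.

\subsection{Result \ref{r:vdp}: modifying the van der Pol oscillator}

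All changes below are smooth and are extended to $x<0$ by symmetry.

Choose $G\in(R_0,K)$. Keep the van der Pol coefficients for $|x|\le R_0$. Continue $V'$ so that $0<V'<G$ and $V'\to G$, and continue $\Xi$ as an increasing function satisfying Eq.~\eqref{eq:alt}. Taking $G$ as the unit of length gives Eq.~\eqref{eq:sat} with force bound $K/G>1$. By result~\ref{r:alt}, there is a point $(X,0)$ from which every optimal protocol has at least $m$ bangs.

By Eq.~\eqref{eq:apriori}, all admissible trajectories from $(X,0)$ stay in some strip $|x|<R$ up to time $T(X)$; we take $R>R_0$. Changing the coefficients beyond $R$ therefore leaves these optimal protocols unchanged. On $[R+1,R+2]$, interpolate back to $V'=x$ and $h=x^2-1$, keeping $V'>0$ and $h\ge0$, and use the van der Pol coefficients from there on. On $[R,R+1]$, add to $\mu h$ a non-negative bump of area $\Delta$.

The Li\'enard conditions still hold. The van der Pol cycle is a closed orbit of the new system, so it is its unique limit cycle.

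It remains to check that $n=0$. Since $V'<K$ up to $R+1$, the trajectory BL$+$ reaches that position with $z\ge\Xi(a)>0$. Beyond it, as long as $z>0$, we have $s>\Xi$ and $dz/dx\ge-V'/\Xi$. At infinity $V'/\Xi=O(x^{-2})$, so dominated convergence gives
\[
\int_{R+1}^\infty\frac{V'}{\Xi}\,dx\to0\qquad\text{as }\Delta\to\infty .
\]
For large $\Delta$, the variable $z$ therefore stays positive, and BL$+$ never returns to the axis.

\end{document}
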